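# From Typical to Global Uniform Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much global uniform convexity a norm ball in $\mathbb R^m$ must have if the local scaling inequality of Kerdreux, d'Aspremont and Pokutta holds at most of its boundary points, or for most linear objectives. Suppose it holds with constant $\alpha\ge 1/m$ and power $p$ outside a set of cone measure $\delta\le 1/2$. We prove that the ball is within a factor two of a globally uniformly convex body whose constant has order
$$\alpha\cdot\min\Big\{1,\ (\alpha m)^{-1/p}+\frac{\log(1/\delta)}{m}\Big\}^{p-1}.$$
For every $p$, this is optimal in $m$, $\alpha$ and $\delta$ simultaneously. For $p=2$ and random objectives, we also determine, up to one logarithm, the best typical constant that any given ball reaches after renorming. It is dimension-free for the $\ell_1$ and nuclear norm balls. We end with generalization bounds under local assumptions.

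## 1. Introduction

Curvature of a feasible set enters complexity bounds in two ways. Global uniform convexity controls regret and generalization [SST11, KdP21], while curvature at the solution alone can accelerate the Frank-Wolfe algorithm [Dun79, KdP20]. Kerdreux, d'Aspremont and Pokutta [KdP21] express both conditions through *scaling inequalities*. They observe that $\ell_s$ balls with $s>2$ are locally strongly convex at almost every boundary point, although not globally. They also suggest local uniform convexity as a tool for learning theory, where the usual type and cotype assumptions have no local form.

This leads to the question studied here. *If the local condition holds with a fixed constant on most of the boundary, how much of the global condition follows?*

**Typical points and directions.** A *body* is a centrally symmetric compact convex set $\mathcal C\subset\mathbb R^m$, $m\ge2$, with nonempty interior. Write $\|\cdot\|$ for its gauge, $\sigma$ for its support function and $\mathcal C^\circ$ for its polar. A pair $(x,d)\in\partial\mathcal C\times\partial\mathcal C^\circ$ with $\langle d,x\rangle=1$ is *$(\alpha,p)$-good* if
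$$\langle d,x-y\rangle\ge\alpha\|x-y\|^p\qquad\text{for all }y\in\mathcal C.\tag{Local-Scaling}$$
We then call $x$ a good point and $d$ a good direction. The good points and the good directions form closed sets, and $y=-x$ shows that $\alpha\le1$. The body is *globally $(\alpha,p)$-uniformly convex* if every such pair is good. Up to constants depending on $p$, this is the usual definition [KdP21, Theorem 4.1].

The *cone measure* on $\partial\mathcal C$ is the law of $U/\|U\|$ for $U$ uniform in $\mathcal C$. We say that $\mathcal C$ is *$(\alpha,p,\delta)$-uniformly convex in points* if the good points have cone measure at least $1-\delta$. It is so *in directions* if the good directions have cone measure at least $1-\delta$ in $\partial\mathcal C^\circ$. Both notions are linearly invariant. They differ: in a polytope almost no point is good, whereas almost every direction is good for some $\alpha>0$.

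Cutting two tiny caps off a Euclidean ball destroys global uniform convexity. A global conclusion must therefore concern a nearby body, and we use bodies between $\mathcal C$ and $2\mathcal C$. Regret and generalization bounds pass from such a body to $\mathcal C$.

**Contributions.** Theorem 3.1 answers the question for points and for directions, up to factors depending only on $p$. For $p=2$ and $\delta=1/2$, the global constant is $\sqrt{\alpha/m}$. This is the geometric mean of the local constant and of the constant $1/m$ that John's theorem provides for every body. It does not improve until $\delta$ falls below $\exp(-\sqrt{m/\alpha})$. For fixed $\alpha$, it becomes dimension-free exactly when $\delta$ is exponentially small in $m$.

Theorem 4.1 treats each body individually, for $p=2$ and directions. The reciprocal of the best typical constant is, up to a logarithm, the sum of a Gaussian width term and a global term linear in $\log(1/\delta)$. We show that the logarithm is needed.

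**Related Works.** Global uniformly convex renormings were characterized by Enflo [Enf72] and Pisier [Pis75]; see [BGHV09] for the passage between functions and norms. The local-to-global theorems that we know assume a local condition at *every* point, as in [DGZ93, Chapter V] and [WR13]. We know of no earlier quantitative result that allows an exceptional set of positive measure.

The closest work deduces properties of the volume distribution from global uniform convexity. Gromov and Milman [GM87] prove concentration, and Klartag and E. Milman [KM08] bound the isotropic inradius. Our estimate (2) adapts the Prékopa-Leindler approach to such results [BL00]. We also borrow smoothing by convolution, as in [DBW12], a noisy variant of the entropic barrier [BE15], and the integration by parts behind Fathi's Stein kernels [Fat19]. One lower bound in Theorem 4.1 uses the Gaussian comparison of [BK25, Biz26].

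**Outline.** Section 2 collects elementary facts. Section 3 proves the local-to-global theorem and its optimality. Section 4 studies renormings of a given body, and Section 5 gives applications.

**Notations.** Throughout, $p\ge2$, $1/p+1/q=1$, $\delta\in[0,1/2]$ and
$$k\triangleq\min\{m,\log(1/\delta)\}\ge\log2,\qquad \Delta_hf(x)\triangleq f(x+h)+f(x-h)-2f(x).$$
The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $p$. The Euclidean norm is $|\cdot|$, and $B_s^n$ is the unit ball of $\ell_s^n$.

## 2. Preliminaries

Let $N$ be a norm and let $\xi$ have density proportional to $e^{-\lambda N^s}$. By polar integration, $\xi/N(\xi)$ follows the cone measure of $\{N\le1\}$. It is independent of $\lambda N(\xi)^s$, which has the Gamma law of shape $a=m/s$. Hence
$$\mathbb E\,\lambda N(\xi)^s=a,\qquad \mathbb P\big(\lambda N(\xi)^s\le ta\big)\le(et)^a.\tag{1}$$

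The next two lemmas are versions of [KdP21, Theorem 5.1] that do not assume strict convexity.

**Lemma 2.1 (Functional Forms).** *Let $(x,d)$ be $(\alpha,p)$-good. For all $t>0$ and $h\in\mathbb R^m$,*

(a) $\Delta_h\|\cdot\|^p(tx)\ge2^{2-p}\alpha\|h\|^p$,

(b) $\Delta_h\sigma(td)\le2(\alpha t)^{1-q}\sigma(h)^q$.

*Proof of Lemma 2.1.* By homogeneity, take $t=1$. For $y=sv$ with $s\ge0$ and $\|v\|=1$,
$$\|y\|^p-1-p\langle d,y-x\rangle=s^p-1-p(s-1)+ps\langle d,x-v\rangle\ge|s-1|^p+s\alpha\|v-x\|^p.$$
Since $\|y-x\|\le|s-1|+\min(s,1)\|v-x\|$, the right side is at least $2^{1-p}\alpha\|y-x\|^p$. Summing over $y=x\pm h$ gives (a). Next,
$$\sigma(d+h)\le1+\langle h,x\rangle+\max_{\epsilon\ge0}\{\epsilon\sigma(h)-\alpha\epsilon^p\}\le1+\langle h,x\rangle+\alpha^{1-q}\sigma(h)^q.$$
Summing over $\pm h$ gives (b). ∎

**Lemma 2.2 (Good Directions).** *Let $\mathcal C^\circ=\{f\le1\}$, with $f$ finite and convex and $f(0)=0$. Let $d\in\partial\mathcal C^\circ$ and $S\ge1$. If $\Delta_hf(d)\le S\sigma(h)^q$ whenever $\sigma(h)\le1/8$, then $d$ is $(cS^{1-p},p)$-good.*

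*Proof of Lemma 2.2.* Take $u\in\partial f(d)$. Then $\langle u,d\rangle\ge1$, the point $x=u/\langle u,d\rangle$ lies in $\partial\mathcal C$, and $f(d+h)\le1+\langle u,h\rangle+S\sigma(h)^q$ for $\sigma(h)\le1/8$.

Given $y\in\mathcal C$, put $\epsilon=\|y-x\|\le2$ and choose $e\in\mathcal C^\circ$ with $\langle e,y-x\rangle=\epsilon$. Set
$$t=\Big(\frac{\epsilon}{48S}\Big)^{p-1},\qquad s=9St^q=\frac{3t\epsilon}{16},\qquad h=te-(t\langle e,x\rangle+s)d.$$
Then $\sigma(h)\le3t\le1/8$ and $\langle h,x\rangle=-s$, so $f(d+h)\le1$. Therefore
$$1\ge\langle d+h,y\rangle=1-s+t\epsilon-(1-t\langle e,x\rangle-s)\langle d,x-y\rangle.$$
This gives $\langle d,x-y\rangle\ge t\epsilon/4$. ∎

We measure the global uniform convexity available after renorming as follows.

**Definition 2.3.** $\beta_p(\mathcal C)$ is the supremum of the numbers $b$ for which some convex $\phi:\mathcal C\to[0,1]$ satisfies $\Delta_h\phi(x)\ge b\|h\|^p$ whenever $x\pm h\in\mathcal C$.

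The following facts are classical. We include proofs to keep track of the constants.

**Lemma 2.4.**

(a) *(Renorming) Some body between $\mathcal C$ and $2\mathcal C$ is globally $(c\beta_p(\mathcal C),p)$-uniformly convex. Conversely, if such a body is globally $(a,p)$-uniformly convex, then $a\lesssim\beta_p(\mathcal C)$.*

(b) *(Trivial bound) $\beta_p(\mathcal C)\ge\beta_2(\mathcal C)\ge1/m$.*

(c) *(Cubes) If $\frac14B_\infty^n\subset\mathcal C\cap\mathbb R^n\subset B_\infty^n$, then $\beta_p(\mathcal C)\lesssim1/n$.*

(d) *(Duality) Let $F$ be convex with $|F-\sigma|\le3$ on $\mathbb R^m$. If $\Delta_hF(z)\le\Lambda\sigma(h)^q$ for all $h$ and all $z\in12\,\mathcal C^\circ$, then $\beta_p(\mathcal C)\gtrsim\Lambda^{1-p}$.*

*Proof of Lemma 2.4.* (a) Take $\phi$ with $b=\beta_p(\mathcal C)/2$. We may assume that $\phi$ is even and $\phi(0)=0$, so that $0\le\phi\le\|\cdot\|$. Let $f=\|\cdot\|+\phi/2$ and $\mathcal D=\{f\le1/2\}$. Then $\mathcal C/3\subset\mathcal D\subset\mathcal C/2$. Every nonzero normal to $\mathcal D$ at $x\in\partial\mathcal D$ is a positive multiple of some $u\in\partial f(x)$, and $\sigma(u)\le2$. For $y\in\mathcal D$,
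$$0\ge f(y)-f(x)\ge2\Big(f\big(\tfrac{x+y}2\big)-f(x)\Big)+\frac{b}{2^{p+1}}\|y-x\|^p\ge\langle u,y-x\rangle+\frac b{2^{p+1}}\|y-x\|^p.$$
So $3\mathcal D$ is the required body. For the converse, let $\phi$ be the $p$-th power of the gauge of the given body and apply Lemma 2.1(a).

(b) The first inequality holds because $\|h\|\le1$ in Definition 2.3. For the second, use John's theorem to arrange $\|x\|\le|x|\le\sqrt m\|x\|$, and take $\phi=|\cdot|^2/m$.

(c) With independent signs $\varepsilon_i$, each of the $n$ steps of the walk $\frac14\sum_{i\le j}\varepsilon_ie_i$ increases $\mathbb E\phi$ by at least $4^{-p}b/2$.

(d) We have $|F^*|\le3$ on $\mathcal C$. Hence $\sigma(z)\le12$ whenever $x\in\mathcal C/2$ and $z\in\partial F^*(x)$. Testing $F^*(x\pm u)$ at $z\pm h$ gives
$$\Delta_uF^*(x)\ge\sup_h\{2\langle h,u\rangle-\Lambda\sigma(h)^q\}\ge\Lambda^{1-p}\|u\|^p.$$
Take $\phi(x)=(F^*(x/2)+3)/6$. ∎

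## 3. From Typical to Global Assumptions

By Lemma 2.4(b), the global constant $1/m$ is always available, so we consider $\alpha\ge1/m$. The bound below is the maximum of two terms. The first needs only half of the boundary, and the second exploits a very small exceptional set.

**Theorem 3.1 (Local to Global).** *Let $p\ge2$, $\alpha\in[1/m,1]$, $\delta\in[0,1/2]$, and*
$$b\triangleq\max\big\{\alpha^{1/p}m^{-1/q},\ \alpha\,(k/m)^{p-1}\big\}.$$

(a) *(Recovery) If $\mathcal C$ is $(\alpha,p,\delta)$-uniformly convex in points or in directions, then some body between $\mathcal C$ and $2\mathcal C$ is globally $(cb,p)$-uniformly convex.*

(b) *(Optimality) For each of the two notions, there is a $(c\alpha,p,\delta)$-uniformly convex body $\mathcal C\subset\mathbb R^m$ such that no body between $\mathcal C$ and $2\mathcal C$ is globally $(Cb,p)$-uniformly convex.*

In view of Lemma 2.4(a) and (b), the theorem follows from Propositions 3.2, 3.3 and 3.4.

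### 3.1. Typical Points

We first show that linear forms have small variance. Adding a random point of $\mathcal C$ is then a mild noise, and the entropy of the noisy output yields a strongly convex function.

**Proposition 3.2.** *If $\mathcal C$ is $(\alpha,p,\delta)$-uniformly convex in points and $\alpha\ge1/m$, then $\beta_2(\mathcal C)\gtrsim\alpha^{1/p}m^{-1/q}$ and $\beta_p(\mathcal C)\gtrsim\alpha(k/m)^{p-1}$.*

*Proof of Proposition 3.2.* Let $G$ be the cone over the good points and $r=(\alpha m)^{-1/p}\le1$. Let $X$ have density $\mu=Z^{-1}e^{-m\|\cdot\|^p}$, so that $\mu(G)\ge1/2$.

*Step 1: linear forms.* Fix $\theta\in\partial\mathcal C^\circ$ and let $H_t=\{\langle\theta,\cdot\rangle=t\}$. Normalize Lebesgue measure on these hyperplanes so that $\rho(t)=\int_{H_t}\mu$ is the density of $\langle\theta,X\rangle$. If $z\pm h\in H_{t\pm2r}$, then $\|h\|\ge2r$. By convexity, and by Lemma 2.1(a) when $z\in G$,
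$$\sqrt{\mu(z+h)\mu(z-h)}\le\mu(z)\big(1-\tfrac12\mathbf 1_G(z)\big).$$
Apply the Prékopa-Leindler inequality on the three hyperplanes and integrate over $t$. This gives
$$\int\sqrt{\rho(t+2r)\rho(t-2r)}\,dt\le1-\tfrac12\mu(G)\le\tfrac34.$$
Since $\rho$ is even and unimodal, the left side is at least
$$\int\min\{\rho(t+2r),\rho(t-2r)\}\,dt=\mathbb P(|\langle\theta,X\rangle|\ge2r).$$
Thus $\rho(0)\ge1/(16r)$. An even log-concave density has variance at most $1/(2\rho(0)^2)$ [Hen80], so
$$\mathbb E\langle\theta,X\rangle^2\lesssim r^2\qquad\text{for all }\theta\in\mathcal C^\circ.\tag{2}$$

*Step 2: entropy.* Write $\operatorname{Ent}$ for differential entropy. For $x\in\mathcal C$, define
$$E(x)=\sup\{\operatorname{Ent}(X+rY)\ :\ Y\in\mathcal C\text{ is independent of }X,\ \mathbb EY=x\}.$$
Mixing the laws of $Y$ shows that $E$ is concave. By (1), $\operatorname{Ent}(X)=\log Z+m/p$. The Gibbs and Minkowski inequalities give
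$$\operatorname{Ent}(X)\le E(x)\le\log Z+m(p^{-1/p}+r)^p\le\operatorname{Ent}(X)+Cmr.$$

Let $Y_\pm$ be admissible for $x\pm h$. Let $\pi_\pm$ be the densities of $X+rY_\pm$, let $\pi$ be their average, and write $\pi_\pm=(1\pm v)\pi$. Then
$$2\operatorname{Ent}(\pi)-\operatorname{Ent}(\pi_+)-\operatorname{Ent}(\pi_-)=\int\big[(1+v)\log(1+v)+(1-v)\log(1-v)\big]\pi\ge\int v^2\pi.$$
Choose $\theta\in\mathcal C^\circ$ with $\langle\theta,h\rangle=\|h\|$. By Cauchy-Schwarz, (2) and $|\langle\theta,Y_\pm\rangle|\le1$,
$$r\|h\|=\int\langle\theta,y\rangle v(y)\pi(y)\,dy\lesssim r\Big(\int v^2\pi\Big)^{1/2}.$$
Since $\operatorname{Ent}(\pi)\le E(x)$, we obtain $\Delta_h(-E)(x)\gtrsim\|h\|^2$. The oscillation of $E$ is at most $Cmr$, so $\beta_2(\mathcal C)\gtrsim1/(mr)=\alpha^{1/p}m^{-1/q}$.

*Step 3: small exceptional sets.* Let $U$ be uniform in $\mathcal C$, and put $s=k/(2m)$ and $\psi(x)=\mathbb E\|x+U\|^p$. For $\|x\|\le s$ we have $x+\mathcal C\subset(1+s)\mathcal C$, so
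$$\mathbb P(x+U\notin G)\le(1+s)^m\delta\le e^{-k/2}\le2^{-1/2}.$$
Lemma 2.1(a) gives $\Delta_h\psi(x)\gtrsim\alpha\|h\|^p$ for such $x$. Also $0\le\psi(x)-\psi(0)\le Cs$. The function $x\mapsto(\psi(sx)-\psi(0))/(Cs)$ shows that $\beta_p(\mathcal C)\gtrsim\alpha s^{p-1}$. ∎

### 3.2. Typical Directions

Here we need upper bounds on second differences, so the exceptional set cannot be discarded. We control it through the Hellinger affinity between a measure and its translates.

**Proposition 3.3.** *If $\mathcal C$ is $(\alpha,p,\delta)$-uniformly convex in directions, with any $\alpha>0$, then $\beta_2(\mathcal C)\gtrsim\alpha^{1/p}m^{-1/q}$ and $\beta_p(\mathcal C)\gtrsim\alpha(k/m)^{p-1}$.*

*Proof of Proposition 3.3.* Let $\mu=Z^{-1}e^{-m\sigma}$, $S=\alpha^{1-q}\ge1$ and $G=\{td: d\text{ is good},\ t\ge e^{-2}\}$. By (1) and Lemma 2.1(b),
$$\mu(G)\ge\tfrac14,\qquad\mu(G^c)\le2e^{-k},\qquad\Delta_h\sigma(\xi)\le15S\sigma(h)^q\quad\text{for }\xi\in G.\tag{3}$$

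*Step 1: translations.* Put $s=(mS)^{-1/q}=\alpha^{1/p}m^{-1/q}$ and
$$M(h)=\int\min\{\mu(\xi+h),\mu(\xi-h)\}\,d\xi.$$
If $\sigma(h)=s$, then Cauchy-Schwarz and (3) give
$$\sqrt{2M(h)}\ge\int\sqrt{\mu(\xi+h)\mu(\xi-h)}\,d\xi\ge e^{-8}/4.$$
By Prékopa's theorem $M$ is log-concave, and $M(0)=1$. Hence $1-M(h)\lesssim\sigma(h)/s$ for every $h$. Equivalently,
$$\int|\mu(\xi+h)-\mu(\xi)|\,d\xi\lesssim\sigma(h)/s.\tag{4}$$
The function $F(z)=\int\sigma(z+\xi)\mu(\xi)\,d\xi$ satisfies $|F-\sigma|\le1$ by (1). Moreover,
$$\Delta_hF(z)=\int\big[\sigma(z+\xi+h)-\sigma(z+\xi)\big]\big[\mu(\xi)-\mu(\xi+h)\big]d\xi\lesssim\sigma(h)^2/s.$$
Lemma 2.4(d), with exponent two, gives $\beta_2(\mathcal C)\gtrsim s$. If $k\le\sqrt m$, then $\alpha(k/m)^{p-1}\le s$ and we are done. Assume from now on that $k>\sqrt m$.

*Step 2: the affinity.* Define a function $\Phi$ and probability densities $\pi_z$ by
$$\Phi(z)=-\log\int\sqrt{\mu(\xi)\mu(\xi-z)}\,d\xi,\qquad\pi_z(\xi)=e^{\Phi(z)}\sqrt{\mu(\xi)\mu(\xi-z)}.$$
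Then $\Phi\ge\Phi(0)=0$, and $\Phi$ is convex by Prékopa's theorem. Use $\sigma(\xi)+\sigma(\xi-z)\ge\sigma(z)$ on half of the exponent and Cauchy-Schwarz on the other half. This gives $e^{-\Phi(z)}\le2^me^{-m\sigma(z)/4}$, so
$$\Phi(z)\ge\tfrac m4\,(\sigma(z)-3)_+.\tag{5}$$
A change of variables gives
$$e^{\Phi(z)-\Phi(z+h)}=\mathbb E_{\pi_z}\exp\big(-\tfrac m2[\sigma(\xi+h)-\sigma(\xi)]\big).$$
By Jensen's inequality,
$$\Delta_h\Phi(z)\le\tfrac m2\,\mathbb E_{\pi_z}\Delta_h\sigma(\xi).\tag{6}$$

Suppose that $\Phi(z)\le k/4$. By Cauchy-Schwarz,
$$\pi_z(G^c)\le e^{\Phi(z)}\mu(G^c)^{1/2}\le\sqrt2\,e^{-k/4}\lesssim1/m.$$
On $G^c$ we use $\Delta_h\sigma\le2\sigma(h)$. With (3), this gives, for $\sigma(h)\ge1/m$,
$$\mathbb E_{\pi_z}\Delta_h\sigma(\xi)\lesssim S\sigma(h)^q+\sigma(h)/m\lesssim S\sigma(h)^q.\tag{7}$$

The bound $CS\sigma(h)^q$ extends to $0<\sigma(h)<1/m$. Indeed, take an integer $\ell$ with $1/m\le\ell\sigma(h)\le2/m$. Since $\log\pi_z$ is $m$-Lipschitz for $\sigma$ and $\Delta_h\sigma\ge0$,
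$$\mathbb E_{\pi_z}\Delta_{\ell h}\sigma(\xi)=\sum_{|j|<\ell}(\ell-|j|)\,\mathbb E_{\pi_z}\Delta_h\sigma(\xi+jh)\ge e^{-2}\ell^2\,\mathbb E_{\pi_z}\Delta_h\sigma(\xi).$$
Now apply (7) to $\ell h$ and use $q\le2$. By (6), we conclude that $\Delta_h\Phi(z)\lesssim mS\sigma(h)^q$ for all $h$, whenever $\Phi(z)\le k/4$.

*Step 3: infimal convolution.* Let
$$\widetilde F(z)=\min_w\{\sigma(z-w)+48\,\Phi(w)/k\}.$$
By (5) and $k\le m$, we have $\sigma-3\le\widetilde F\le\sigma$. If $\sigma(z)\le12$, a minimizer $w$ satisfies $\Phi(w)\le k/4$. Hence
$$\Delta_h\widetilde F(z)\le\tfrac{48}k\Delta_h\Phi(w)\lesssim\tfrac{mS}k\,\sigma(h)^q.$$
Lemma 2.4(d) and $S^{1-p}=\alpha$ complete the proof. ∎

### 3.3. Optimality

The examples contain a cube of dimension about $1/b$, placed in coordinates where a random boundary point is small.

**Proposition 3.4.** *In the setting of Theorem 3.1, there is a body that is $(c\alpha,p,\delta)$-uniformly convex in points and has $\beta_p\lesssim b$. The same holds for directions.*

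*Proof of Proposition 3.4.* Note that $1/m\le b\le1$. Set
$$n=\max\Big\{1,\Big\lfloor\frac1{2b}\Big\rfloor\Big\},\qquad t=\min\Big\{1,\frac{12p(n+k)}m\Big\},\qquad S=1+\frac{4tn^{q-1}}{q-1}.$$
Then $n\le m/2$ and $1/(4b)\le n\le1/b$. The definition of $b$ gives $\alpha n(n/m)^{p-1}\le1$ and $\alpha n(k/m)^{p-1}\le1$. Therefore
$$S^{p-1}\lesssim1+nt^{p-1}\lesssim1/\alpha.\tag{8}$$
We use two standard scalar bounds. With increment $s$, the first-order Taylor remainder of $|\cdot|^q$ is at most $2|s|^q$, and that of $|\cdot|^p$ is at least $c|s|^p$.

*Step 1: a volume estimate.* Both examples use a body of the form
$$\mathcal D=\{(y,z)\in\mathbb R^n\times\mathbb R^{m-n}: f(y)+\|z\|_\nu^\nu\le1\},\qquad\nu\in\{p,q\}.$$
Here $f$ is even and convex, $f(0)=0$, and $f(y)-f(sy)\le4(1-s)$ whenever $f(y)\le1$ and $s\in[0,1]$. We claim that $\{f(y)>t\}$ has cone measure at most $\delta$ in $\partial\mathcal D$.

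The set is empty if $t=1$. So assume $t<1$, which forces $e^{-k}=\delta$. The $y$-marginal $Y$ of the uniform law on $\mathcal D$ has density proportional to $e^{-\lambda\psi}$, where $\psi=-\log(1-f)_+\ge f$ and $\lambda=(m-n)/\nu\ge m/(2p)$. By convexity $\psi(y/2)\le\psi(y)/2$, so $\int e^{-\lambda\psi/2}\le2^n\int e^{-\lambda\psi}$. Consequently,
$$\mathbb P(f(Y)>u)\le2^ne^{-\lambda u/2}\qquad\text{for }u>0.$$
The gauge of a uniform point is independent of its direction and exceeds $1-1/m$ with probability at least $1/2$. The cone measure in question is therefore at most
$$2\,\mathbb P\big(f(Y)>t-4/m\big)\le2^{n+1}e^{-3(n+k)+1/p}\le\delta.$$

*Step 2: points.* Let $\mathcal C=\mathcal D$, with $\nu=p$ and
$$f=f_0+\|\cdot\|_\infty,\qquad f_0(y)=\max_{\|w\|_1\le1}\{\langle w,y\rangle-S\|w\|_q^q\}.$$
The function $f$ is $2$-Lipschitz for $\|\cdot\|_\infty$, and $\|y\|_\infty\le f(y)\le2\|y\|_\infty$. So Step 1 applies, and Lemma 2.4(c) gives $\beta_p(\mathcal C)\lesssim b$. The gauge of $\mathcal C$ is within a factor three of $\max\{\|y\|_\infty,\|z\|_p\}$.

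Let $x=(y,z)\in\partial\mathcal C$ with $f(y)\le t$, and let $w$ attain $f_0(y)$. Optimality on the segment $[0,w]$ gives $\langle w,y\rangle\ge qS\|w\|_q^q$. Hence
$$t\ge f_0(y)\ge(q-1)Sn^{1-q}\|w\|_1^q\ge4t\|w\|_1^q.$$
So $\|w\|_1\le1/2$, and $y$ is the gradient of $S\|\cdot\|_q^q$ at $w$.

Let $x'=(y',z')\in\mathcal C$, and let $\epsilon=\|y'-y\|_\infty\le2$ be attained at coordinate $i$. Test $f_0(y')$ at $w\pm se_i$, with the favorable sign and $s=(\epsilon/(4S))^{p-1}\le1/2$. By (8),
$$f_0(y')-f_0(y)-\langle w,y'-y\rangle\ge s\epsilon-2Ss^q=s\epsilon/2\gtrsim\alpha\epsilon^p.$$
Add the subgradient inequality for $\|\cdot\|_\infty$ and the Taylor bound for $\|\cdot\|_p^p$. We obtain a vector $u$, independent of $x'$, with $\sigma(u)\le2+p$ and $\langle u,x-x'\rangle\gtrsim\alpha\|x-x'\|^p$. Thus $x$ is $(c\alpha,p)$-good.

*Step 3: directions.* Let $\mathcal C^\circ=\mathcal D$, with $\nu=q$ and
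$$f=\max\{f_0,\ \|\cdot\|_1-3\},\qquad f_0(y)=\min_u\{S\|u\|_q^q+\|y-u\|_1\}.$$
The function $f$ is $1$-Lipschitz for $\|\cdot\|_1$, and $B_1^n\subset\{f\le1\}\subset4B_1^n$. So Step 1 applies. The section $\mathcal C\cap\mathbb R^n$ is the polar of $\{f\le1\}$, so Lemma 2.4(c) gives $\beta_p(\mathcal C)\lesssim b$.

Let $d=(y,z)\in\partial\mathcal C^\circ$ with $f(y)\le t$. The minimizer $u$ satisfies $\|u\|_1^q\le n^{q-1}t/S\le1$ and $\|y-u\|_1\le1$. Thus $\|y\|_1\le2$, and $f=f_0$ on $y+B_1^n$. Shifting $u$ by $\pm v$ shows that $\Delta_vf_0(y)\le4S\|v\|_1^q$. Since $\mathcal C^\circ\subset4B_1^n\times B_q^{m-n}$, the function defining $\mathcal D$ has second difference at most $CS\sigma(h)^q$ at $d$ whenever $\sigma(h)\le1/8$. By Lemma 2.2 and (8), $d$ is $(c\alpha,p)$-good. ∎

## 4. Renorming for Typical Directions

We now fix a body and ask how large its typical constant can be made. In this section $p=2$.

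Let $\alpha_\delta(\mathcal C)$ be the supremum of the $\alpha$ for which some body between $\mathcal C$ and $2\mathcal C$ is $(\alpha,2,\delta)$-uniformly convex in directions. Define also
$$W(\mathcal C)\triangleq\inf\big\{\mathbb E\sigma(g): g\text{ is centered Gaussian and }\mathbb E\langle g,x\rangle^2\ge\|x\|^2\text{ for all }x\big\}.$$
This is the least Gaussian width of a linear image of $\mathcal C$ that contains $B_2^m$.

**Theorem 4.1 (Typical Renorming).**

(a) *(General bodies) For every body $\mathcal C$ and every $\delta\in[0,1/2]$,*
$$\frac{W(\mathcal C)^2}{m\log m}+\frac{k}{m\,\beta_2(\mathcal C)}\ \lesssim\ \frac1{\alpha_\delta(\mathcal C)}\ \lesssim\ \frac{W(\mathcal C)^2}{m}+\frac{k}{m\,\beta_2(\mathcal C)}.$$

(b) *(The $\ell_1$ ball) We have $1/\alpha_\delta(B_1^m)\asymp1+k\log(m)/m$, whereas $W(B_1^m)^2\gtrsim m\log m$. In particular, the logarithm in (a) is necessary.*

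The upper bounds rest on the next lemma. It raises the good fraction from $1/2$ to $1-\delta$ by mixing in a proportion of order $k/m$ of a globally smooth norm.

**Lemma 4.2 (Amplification).** *Let $S\ge1$, and let $N_0\le\sigma$ be a norm with $\Delta_hN_0^2\le S\sigma(h)^2$ everywhere. Suppose that $N_0^2\ge\frac23\sigma^2$ on at least half of the cone measure of $\{N_0\le1\}$. Then $1/\alpha_\delta(\mathcal C)\lesssim S+k/(m\beta_2(\mathcal C))$.*

*Proof of Lemma 4.2.* Let $\mathcal C_1$ be the body from Lemma 2.4(a), and let $N_1$ be the norm dual to $(\|\cdot\|^2+\frac18\|\cdot\|_{\mathcal C_1}^2)^{1/2}$. By Lemma 2.1(a) and Fenchel duality,
$$\tfrac89\sigma^2\le N_1^2\le\sigma^2,\qquad\Delta_hN_1^2\lesssim\sigma(h)^2/\beta_2(\mathcal C).$$
Put $\lambda=\min\{1,16k/m\}$ and $N^2=(1-\lambda)N_0^2+\lambda N_1^2$. Let $B$ be the cone $\{N<\frac23\sigma\}$.

If $\lambda=1$, then $B$ is empty. Otherwise $\delta=e^{-k}$. On $B$ we have $N_0^2<\frac49\sigma^2\le N_1^2/2$, so $N^2\ge(1+\lambda)N_0^2$. On the cone in the hypothesis, $N^2\le(1+\lambda/2)N_0^2$. The fraction of the volume of $\{N\le1\}$ that lies in $B$ is thus at most
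$$2\Big(\frac{1+\lambda/2}{1+\lambda}\Big)^{m/2}\le2e^{-\lambda m/8}=2\delta^2\le\delta.$$

Define $\mathcal C'$ by $\sigma_{\mathcal C'}=\max\{2N,\sigma\}$, so that $\mathcal C\subset\mathcal C'\subset2\mathcal C$. Its polar is contained in $\{2N\le1\}$ and agrees with that set outside $B$. Hence $B$ still has cone measure at most $\delta$.

If $d\notin B$, $\sigma_{\mathcal C'}(d)=1$ and $\sigma_{\mathcal C'}(h)\le1/8$, then $2N(d\pm h)\ge7/8\ge\sigma(d\pm h)$. Thus $\Delta_h\sigma_{\mathcal C'}^2(d)=4\Delta_hN^2(d)$. Lemma 2.2, applied to $f=\sigma_{\mathcal C'}^2$, concludes the proof. ∎

*Proof of Theorem 4.1.* *Lower bound in (a).* Let $\mathcal C'$, between $\mathcal C$ and $2\mathcal C$, be $(\alpha,2,\delta)$-uniformly convex in directions. Proposition 3.3 gives $4\beta_2(\mathcal C)\ge\beta_2(\mathcal C')\gtrsim\alpha k/m$, which accounts for the second term.

For the first term, let $\xi$ have density proportional to $e^{-m\sigma_{\mathcal C'}}$. Given $x\neq0$, choose $h$ with $\sigma_{\mathcal C'}(h)=c\sqrt{\alpha/m}$ and $\langle h,x\rangle=\sigma_{\mathcal C'}(h)\|x\|_{\mathcal C'}$. For small $c$, symmetry and (4) give $\mathbb P(\langle\xi-h,x\rangle\ge0)\ge1/4$. Together with (1), this yields
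$$\mathbb E|\langle\xi,x\rangle|\gtrsim\sqrt{\alpha/m}\,\|x\|,\qquad\mathbb E\sigma(\xi)\le1.\tag{9}$$
We now use [Biz26, Theorem 1.2], the sharp form of [BK25, Theorem 1.5]. It states that if $\xi$ is a centered log-concave vector in $\mathbb R^m$ and $g$ is a centered Gaussian vector with the same covariance, then $\mathbb EN(g)\lesssim\sqrt{\log m}\ \mathbb EN(\xi)$ for every norm $N$. By (9), the vector $C\sqrt{m/\alpha}\,g$ is admissible in the definition of $W$. Hence $W(\mathcal C)^2\lesssim m\log(m)/\alpha$.

*Upper bound in (a).* Choose coordinates in which an admissible $g$ is standard. Then $|\cdot|\le\sigma$. Put $S=6400\,(\mathbb E\sigma(g))^2/m\ge1$ and
$$N_0(\xi)^2=\min_u\{S|u|^2+\sigma(\xi-u)^2\}.$$
Then $N_0\le\sigma$ and $\Delta_hN_0^2\le2S|h|^2\le2S\sigma(h)^2$. Let $V=mN_0^2/2$ and $\tau=mS$. The gradient $\nabla V(\xi)=\tau u(\xi)$, where $u(\xi)$ is the minimizer, is Lipschitz, and $\nabla^2V\preceq\tau I$ almost everywhere.

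Let $\xi$ have density proportional to $e^{-V}$, independently of $g$. Put $Y_s=\sqrt s\,\nabla V(\xi)+\sqrt{(1-s)\tau}\,g$. If $F$ is smooth and convex with bounded first and second derivatives, integration by parts in $\xi$ and in $g$ gives
$$\frac{d}{ds}\mathbb EF(Y_s)=\frac12\,\mathbb E\operatorname{tr}\big[\nabla^2F(Y_s)(\nabla^2V(\xi)-\tau I)\big]\le0\qquad(0<s<1).$$
Applying this to mollifications of $\sigma$, we get $\mathbb E\sigma(u(\xi))\le\mathbb E\sigma(g)/\sqrt\tau=1/80$.

So $\sigma(u(\xi))\le1/20$ with probability at least $3/4$. By (1), $N_0(\xi)\ge1/4$ with probability at least $3/4$. When both events hold,
$$\sigma(\xi)\le N_0(\xi)+\tfrac1{20}\le\tfrac65N_0(\xi).$$
Since $(5/6)^2\ge2/3$, Lemma 4.2 applies.

*Part (b).* Recall that $\|\cdot\|_s^2/2$ is $(s-1)$-strongly convex for $1<s\le2$ and $(s-1)$-smooth for $s\ge2$, with respect to $\|\cdot\|_s$. The same holds for Schatten norms [BCL94].

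Taking $s=1+1/\log(em)$ gives $\beta_2(B_1^m)\gtrsim1/\log m$. Conversely, consider the martingale that repeatedly keeps one random half of the support of a uniform probability vector. It makes $\lfloor\log_2m\rfloor$ steps of norm one, so $\beta_2(B_1^m)\asymp1/\log m$. The lower bound on $1/\alpha_\delta$ now follows from (a) and $\alpha_\delta\le1$.

For the upper bound, we verify the hypothesis of Lemma 4.2 with $\sigma=\|\cdot\|_\infty$ and an absolute $S$. Let $r_0$ be a large even integer. For $j\ge0$, set $r_j=2^jr_0$ and $c_j=3\cdot4^{-j-1}$, and define
$$L_j(\xi)=\Big(\frac1m\sum_i|\xi_i|^{r_j}\Big)^{1/r_j},\qquad N_0^2=\sum_{j\ge0}c_jL_j^2.$$
The norms $L_j$ increase to $\sigma$, so $L_0\le N_0\le\sigma$. Also
$$\Delta_hN_0^2\le2\sum_jc_jr_j\,\sigma(h)^2=3r_0\,\sigma(h)^2.$$

Let $\xi$ have density proportional to $e^{-V}$, with $V=mN_0^2/2$. Fix $j$, put $v_i=(|\xi_i|/L_j)^{r_j}$, and consider the Lipschitz vector field $A_i(\xi)=\xi_iv_i$. Direct computation gives
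$$\operatorname{div}A\le(r_j+1)m,\qquad\xi_i\,\partial_iV\ge c_jL_j^2v_i,\qquad\sum_iv_i^2=m\,(L_{j+1}/L_j)^{2r_j}.$$
The identity $\mathbb E\langle\nabla V,A\rangle=\mathbb E\operatorname{div}A$ therefore yields
$$\mathbb E\big[L_j^2\,(L_{j+1}/L_j)^{2r_j}\big]\le(r_j+1)/c_j.$$
Let $D_j=2^{j+3}(r_j+1)/c_j$. By Markov's inequality, with probability at least $3/4$ we have, for all $j$,
$$\log L_{j+1}\le\Big(1-\frac1{r_j}\Big)\log L_j+\frac{\log D_j}{2r_j}.$$
Iterating gives $\log\sigma(\xi)\le\theta\log L_0(\xi)+\eta$, where $\theta=\prod_j(1-1/r_j)$ and $\eta=\sum_j\log(D_j)/(2r_j)$. By (1), $\sigma(\xi)\ge N_0(\xi)\ge1/4$ with probability at least $3/4$. When both events hold,
$$\log\frac{\sigma(\xi)}{N_0(\xi)}\le\Big(\frac1\theta-1\Big)\log4+\frac\eta\theta.$$
The numbers $\theta$ and $\eta$ do not depend on $m$, and they tend to $1$ and $0$ as $r_0\to\infty$. An absolute choice of $r_0$ thus makes the right side at most $\log(6/5)$, as required.

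Finally, let $\Sigma$ be the covariance of an admissible Gaussian vector $g$. By duality, $\langle\Sigma^{-1}\varepsilon,\varepsilon\rangle\le1$ for every sign vector $\varepsilon$, so $\operatorname{tr}\Sigma^{-1}\le1$. At least half of the coordinates of $g$ therefore have conditional variance $1/(\Sigma^{-1})_{ii}\ge m/2$ given the others. Sudakov's minoration gives $\mathbb E\|g\|_\infty\gtrsim\sqrt{m\log m}$. ∎

## 5. Applications

### 5.1. Classical Norm Balls

The local strong convexity of $\ell_s$ balls in [KdP21, Lemma 6.1] comes without an explicit constant. The next result shows that, for half of the objectives, the constant is no better than the one an ellipsoidal correction gives globally. The nuclear norm ball instead behaves like the $\ell_1$ ball.

**Corollary 5.1.** *The following hold for all $\delta\in[0,1/2]$, with absolute constants.*

(a) *For $s\in[2,\infty]$, we have $\alpha_\delta(B_s^m)\asymp\beta_2(B_s^m)\asymp m^{2/s-1}$.*

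(b) *For the nuclear norm ball $\mathcal C$ of $n\times n$ matrices, with $m=n^2$, we have $1/\alpha_\delta(\mathcal C)\asymp1+k\log(m)/m$.*

*Proof of Corollary 5.1.* (a) The function $m^{2/s-1}|\cdot|^2$ and Lemma 2.4(a) give $\alpha_\delta\gtrsim\beta_2\gtrsim m^{2/s-1}$. Conversely, let $s'$ be conjugate to $s$. By (9) and Jensen's inequality,
$$1\ge\mathbb E\|\xi\|_{s'}\ge\big\|(\mathbb E|\xi_i|)_i\big\|_{s'}\gtrsim m^{1/s'}\sqrt{\alpha/m}.$$
Hence $\alpha\lesssim m^{2/s-1}$.

(b) A matrix with independent $\mathcal N(0,n)$ entries is admissible, and its expected operator norm is at most $2n$. Thus $W(\mathcal C)^2\le4m$. Restriction to diagonal matrices and [BCL94] give $\beta_2(\mathcal C)\asymp1/\log m$. Apply Theorem 4.1(a) and $\alpha_\delta\le1$. ∎

### 5.2. Generalization Bounds under Local Assumptions

Consider the linear predictors $x\mapsto\langle w,x\rangle$ with $w\in\mathcal C$, and $T$ i.i.d. observations $x_i\in\mathcal C^\circ$. The Rademacher constant of this class is $R_T=\mathbb E\,\sigma\big(\frac1T\sum_i\varepsilon_ix_i\big)$. It is bounded in [KdP21, Theorem 6.5] under global uniform convexity. Theorem 3.1 extends that bound to typical uniform convexity and gives the price of the weaker assumption.

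**Corollary 5.2.** *Under the assumptions of Theorem 3.1(a), we have $R_T\lesssim(bT)^{-1/p}$. For each body of Theorem 3.1(b), some data distribution has $R_T\gtrsim(bT)^{-1/2}$ for all $T\ge1/b$.*

*Proof of Corollary 5.2.* Let $\mathcal C'$ be the body from Theorem 3.1(a). Lemma 2.1(a) and Fenchel duality give $\Delta_h\sigma_{\mathcal C'}^q\lesssim b^{1-q}\sigma(h)^q$. Adding one signed term at a time, we get $\mathbb E\,\sigma_{\mathcal C'}(\sum_i\varepsilon_ix_i)^q\lesssim b^{1-q}T$. Jensen's inequality and $\sigma\le\sigma_{\mathcal C'}$ give the upper bound.

The bodies of Proposition 3.4 contain $\frac14B_\infty^n$, with $1/(4b)\le n\le1/b$, and their polars contain $e_1,\dots,e_n$. Let the data be uniform on these vectors. For $T\ge n$, each of the first $n$ coordinates of $\sum_i\varepsilon_ix_i$ has second moment $T/n$ and fourth moment at most $4(T/n)^2$. Its expected absolute value is thus at least $\frac12\sqrt{T/n}$, and so $R_T\ge\frac18\sqrt{n/T}$. ∎

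In particular, suppose that $\mathcal C$ is locally strongly convex with constant $\alpha$ on half of its boundary. Then a sample of size of order $\epsilon^{-2}\sqrt{m/\alpha}$ ensures $R_T\le\epsilon$, and this order is optimal. For an arbitrary body, order $\epsilon^{-2}m$ can be necessary.
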